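\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\kl}{kl}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\Gd}{\mathcal{G}_\delta}
\newcommand{\eps}{\varepsilon}

\title{The dimension of an outcome-adaptive propensity score for longitudinal treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome-adaptive estimators replace the propensity score by the probability of treatment given a covariate summary that is chosen without reference to the treatment mechanism. With one treatment time and a binary outcome, the outcome regression is such a summary. It is one-dimensional, it removes confounding, and the resulting influence function never has larger variance than the efficient one. Benkeser, Cai and van der Laan left open how to extend this construction to $K$ treatment times. We determine how large the summary must then be, for binary outcomes and summaries that retain their own past. We first characterize the summaries that never lose efficiency. We then allow the standard error to exceed the efficient one by a factor $1+\eps$, over all mechanisms under which the cumulative probability of treatment is at least $\delta$. For fixed $K$ and outcome regressions bounded away from zero and one, the worst-case dimension of the smallest such summary, measured by entropy, has exact order $(\delta\eps^2)^{-(K-1)}$ as $\delta\eps^2\to0$. The upper bound does not depend on the number of covariates and needs no smoothness. The lower bound comes from an example in which the outcome regressions are linear in the baseline covariates, and it also applies to the ordinary dimension of real-analytic summaries. For a small fixed $\eps$, the required dimension grows at least exponentially in $K$.
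\end{abstract}
{\bf Key words:} causal inference, time-varying confounding, prognostic score, collaborative targeted minimum loss estimation, super efficiency, regularity lemma

\section{Introduction}

Efficient estimators of causal effects weight observations by the inverse of a propensity score (PS). When treatment is assigned repeatedly, the weight is a product of inverse probabilities, each depending on a growing covariate history. Such weights are hard to estimate and can be very variable. It is therefore attractive to discard the covariate information that does not bear on the outcome before any PS is fitted.

For a single treatment time, Benkeser, Cai and van der Laan (2020) proposed to keep only the outcome regression (OR), a version of the prognostic score of Hansen (2008). Their adaptive PS is the probability of treatment given the OR. This summary is one-dimensional and can be chosen with no knowledge of the treatment mechanism. Whatever that mechanism is, adjusting for the summary removes confounding. For a binary outcome it also gives an influence function whose variance is at most the efficiency bound; Christgau and Hansen (2024) prove this and show that some condition on the outcome is needed. Related proposals are studied by van der Laan et al.\ (2023) and Clivio et al.\ (2026).

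Benkeser et al.\ suggest extending their method to treatments given at several times. They expect an adaptive mechanism to lower the variance there as well, and they leave its choice as an open problem (Discussion and Appendix C of the arXiv version). Several results bear on this problem. Rotnitzky and Smucler (2020) and Adenyo et al.\ (2024) give conditional independence criteria under which deleting time-varying covariates lowers the variance. Chen, Hu and Li (2024) use low-dimensional longitudinal balancing scores, which are built from the treatment mechanism. In reinforcement learning, Pavse and Hanna (2023) obtain variance reductions from suitable state abstractions, while Jia et al.\ (2024) show that merging states with equal values can inflate density ratios exponentially in the horizon. These works evaluate particular reductions. To our knowledge, none bounds the size of the best reduction that can be chosen without knowing the mechanism.

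In this work we find that size. Theorem~\ref{thm:exact} shows that a summary which never loses efficiency must determine a nested sequence of conditional distributions. Our main result, Theorem~\ref{thm:main}, concerns summaries whose standard error is at most $1+\eps$ times the efficient one whenever the cumulative PS is at least $\delta$. For a binary outcome with ORs bounded away from zero and one, and a fixed number $K$ of treatment times, the dimension needed in the worst case has order
\[
(\delta\eps^2)^{-(K-1)} .
\]
Here dimension is measured by entropy, and summaries retain their own past. Thus a reduction to a size independent of the number of covariates is always possible. However, each additional treatment time multiplies that size by $1/(\delta\eps^2)$, a factor that is largest under the weak positivity for which outcome-adaptive methods were designed.

\section{Background}

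\subsection{Identification of the treatment-specific mean}

The data unit is $O:=(L_1,A_1,\dots,L_K,A_K,Y)$. The covariates $L_t$ take values in standard Borel spaces, and $Y\in\{0,1\}$. The indicator $A_t$ equals one if the unit has followed the treatment regime of interest through time $t$. We put $A_0:=1$, and we ignore everything recorded after the first zero. Write $H_t:=(L_1,\dots,L_t)$.

The observed data distribution $P$ is determined by two components that vary independently. The first is the law $F$ of $(H_K,Y)$ given by the G-computation formula, which is the counterfactual law under consistency and sequential ignorability (Robins, 1986). The second is the treatment mechanism $g=(g_1,\dots,g_K)$, where
\[
g_t(H_t):=\pr_P(A_t=1\mid H_t,A_{t-1}=1),\qquad G_t:=g_1\cdots g_t,\qquad G_0:=1 .
\]
For $0<\delta<1$, let $\Gd$ be the set of all mechanisms with $G_K\ge\delta$. Expectations and variances without a subscript are taken under $F$.

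The target is $\psi:=\E[Y]$. The sequential ORs are $Q_t:=\E[Y\mid H_t]$. Put $Q_{K+1}:=Y$ and $\Delta_t:=Q_{t+1}-Q_t$. The nonparametric efficient influence function (see Bang and Robins, 2005) and its variance under $P$ are
\[
D^*(Q,g):=Q_1-\psi+\sum_{t=1}^K\frac{A_t\Delta_t}{G_t},\qquad
\sigma^2:=\var(Q_1)+\sum_{t=1}^K\E\Big[\frac{\Delta_t^2}{G_t}\Big].
\]

\subsection{Estimators based on a summary}

A \emph{summary} is a sequence $S=(S_1,\dots,S_K)$ in which $S_t$ is a Borel function of $H_t$, with values in a standard Borel space, and $S_{t-1}$ is a function of $S_t$. It may be chosen with complete knowledge of $F$, but the same summary must serve for every $g$. Its adaptive PS is
\[
g^S_t:=\pr_P(A_t=1\mid S_t,A_{t-1}=1)=\frac{\E[G_t\mid S_t]}{\E[G_{t-1}\mid S_t]},\qquad G^S_t:=g^S_1\cdots g^S_t .
\]
The proposal of Benkeser et al.\ is the case $K=1$, $S_1=Q_1$.

An analysis that adjusts only for $S$ estimates $\psi^S:=\E_P[A_KY/G_K^S]$. We write
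\[
\bias(S):=\sup_{g\in\Gd}|\psi^S-\psi|
\]
and call $S$ \emph{unbiased} if this is zero. By Lemma~\ref{lem:bias} in Appendix A, $S$ is unbiased exactly when each $Q_t$ is a function of $S_t$.

The influence function proposed by Benkeser et al.\ is $D^*(Q,g^S)$. Its variance under $P$ is
\[
\tau^2:=\var(Q_1)+\sum_{t=1}^K\E\Big[\frac{G_t\Delta_t^2}{(G^S_t)^2}\Big].
\]
If $S$ is unbiased, then the $Q_t$ are also the sequential ORs of the reduced data $(S_1,A_1,\dots,S_K,A_K,Y)$, and $\tau^2$ is the nonparametric efficiency bound for those data. A large $\tau^2$ then reflects the summary itself, and no regular nonparametric estimator based on the reduced data avoids it.

We call $S$ \emph{$\eps$-safe} if $\tau\le(1+\eps)\sigma$ for every $g\in\Gd$.

\subsection{The dimension of a summary}

Counting coordinates is not meaningful for arbitrary Borel maps, since any history can be encoded in one real number. We count strata instead. A $d$-dimensional score recorded to accuracy $\eta$ has about $\eta^{-d}$ strata, and so has entropy about $d\log(1/\eta)$. Let $\Ent$ denote Shannon entropy under $F$, with natural logarithms. In the spirit of R\'enyi (1959), define
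\[
d(F,\eps,\delta):=\limsup_{\eta\downarrow0}\frac{\inf\{\Ent(S_K): S\text{ is discrete and $\eps$-safe},\ \bias(S)\le\eta\}}{\log(1/\eta)} .
\]
If safety were not required, rounding the $K$ regressions would show that this quantity is at most $K$. Anything beyond that is the cost of controlling the variance.

\section{Main results}

We begin with summaries that lose no efficiency at all. Define, backwards in time,
\[
T_K:=Q_K,\qquad T_t:=\text{the conditional law of $T_{t+1}$ given $H_t$ under $F$}.
\]

\begin{theorem}\label{thm:exact}
Suppose $0<Q_K<1$ almost surely, and let $0<\delta<1$. A summary is unbiased and $0$-safe if and only if $Q_K$ is a function of $S_K$ and, under $F$,
\begin{equation}\label{eq:ci}
S_{t+1}\perp H_t\mid S_t\qquad(1\le t<K).
\end{equation}
The summary $S_t=(T_1,\dots,T_t)$ has these properties. For every other summary that has them, $(T_1,\dots,T_t)$ is almost surely a function of $S_t$.
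\end{theorem}

Condition \eqref{eq:ci} is a form of bisimulation (Givan, Dean and Greig, 2003). The nested laws $T_t$ are familiar from the theory of adapted distributions (Hoover and Keisler, 1984). Sufficiency is close to the deletion criteria cited in the introduction, so the main content of the theorem is necessity.

Already for $K=2$, the baseline summary must determine the whole conditional distribution of $Q_2$, and this can preclude any reduction in dimension. Tolerating a small loss changes the picture.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $0<\eps\le1$ and $0<\delta\le1/4$.
\begin{enumerate}
\item[(i)] For every $F$ with $Q_K(1-Q_K)\ge v>0$,
\[
d(F,\eps,\delta)\le2\Big(\frac{32K^2}{v\,\delta\eps^2}\Big)^{K-1}.
\]
\item[(ii)] There is an $F$ with $1/4\le Q_K\le3/4$ such that
\[
d(F,\eps,\delta)\ge\frac12\Big\lfloor c\max\Big\{\frac1{K^3\delta\eps^2},\ \frac1\eps\Big\}\Big\rfloor^{K-1},
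\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

For fixed $K$, the supremum of $d(F,\eps,\delta)$ over laws with $1/4\le Q_K\le3/4$ therefore has order $(\delta\eps^2)^{-(K-1)}$ as $\delta\eps^2\to0$, with no logarithmic factors. The second term in the maximum gives $d(F,\eps,\delta)\ge2^{K-2}$ for every $K$ once $\eps\le c/2$. This holds even for $\delta=1/4$, when no true inverse weight exceeds four.

The summary in part (i) starts from the rounded ORs. A stratum at time $t$ is split whenever the split gives enough information about $S_{t+1}$ relative to the entropy that it adds to $S_t$. This is an entropy-increment argument of the kind used for regularity lemmas (Frieze and Kannan, 1999; Tao, 2006), and the trade-off is that of the information bottleneck (Tishby, Pereira and Bialek, 1999). A split at one time can create a need for further splits at both earlier and later times. We control them together by weighting the entropies geometrically in $t$. Details are in Appendix C.

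\medskip\noindent\textbf{Remark.} The ORs alone do suffice in some models. Suppose $Q_K=\phi(Z_1+\dots+Z_K)$, where $\phi$ is strictly increasing with values in $(0,1)$ and $Z_t$ is a function of $H_t$ that is independent of $H_{t-1}$. Then $Q_t$ is a strictly increasing function of $Z_1+\dots+Z_t$, so $S_t=(Q_1,\dots,Q_t)$ satisfies \eqref{eq:ci}. This covers a main-terms logistic outcome model with covariates that are jointly Gaussian under $F$. Such designs cannot exhibit the losses described below.

\section{A worst-case example}

Fix an integer $r\ge1$ and a number $0<a\le1/4$. Put $k:=K-1\ge1$ and $N:=r^k$. The baseline covariate is
\[
L_1=(X_j: j\in\{1,\dots,r\}^k),
\]
with $N$ independent coordinates that are uniform on $[-1,1]$. The later covariates $L_2,\dots,L_K$ are uniform on $\{1,\dots,r\}$, independent of each other and of $L_1$. With $J:=(L_2,\dots,L_K)$, let
\[
Q_K=\tfrac12+aX_J .
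\]
Call this law $F_{r,a}$. The baseline measurements sit at the leaves of a tree, and the later covariates choose a path to the leaf that determines the risk. Each $Q_t$ is $1/2$ plus $a$ times an average of baseline coordinates. Define
\[
\ell:=\min(k,r),\qquad \gamma:=(\ell^2+3\ell r\delta)^{-1/2},\qquad
\Lambda:=\frac{1-4a^2}{1+4a^2}\max\Big\{1+\frac{\gamma}{500},\ \frac1{9kr\delta}\Big\}.
\]

\begin{theorem}\label{thm:example}
Let $F=F_{r,a}$ and $0<\delta\le1/4$. Let $S$ be a summary with $\tau^2<\Lambda\sigma^2$ for every $g\in\Gd$.
\begin{enumerate}
\item[(i)] If $S$ is discrete and $\bias(S)\le\eta$, then
\[
\Ent(S_1)\ge\{N/2-o(1)\}\log(1/\eta)\qquad\text{as }\eta\downarrow0,
\]
where the $o(1)$ term does not depend on $S$.
\item[(ii)] Suppose $S$ is unbiased and $S_1$ takes values in $\mathbb R^d$. Suppose also that, on an open set of full measure, $S_1$ is continuously differentiable with locally constant rank. Then $d\ge N/2$.
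\end{enumerate}
\end{theorem}

The condition in (ii) holds for real-analytic maps and for piecewise linear maps. No smoothness is asked of $S_2,\dots,S_K$.

The loss can be large. Take $r=2$ and $a=1/4$. Every unbiased summary whose baseline part is real-analytic, with fewer than $2^{K-2}$ coordinates, then has
\[
\frac{\tau^2}{\sigma^2}\ge\frac1{30(K-1)\delta}
\]
for some $g\in\Gd$. Taking instead $K=2$ and $r=3$ shows that the direct extension $S_t=(Q_1,\dots,Q_t)$ of the one-time proposal can have $\tau^2/\sigma^2\ge1/(45\delta)$.

The idea of the proof is as follows. Given $H_t$, there are only $r$ possibilities for $S_{t+1}$. Suppose that $S_t$ does not reveal them. Mark a random fraction $\delta$ of all values of $S_{t+1}$. The number of marked values among the $r$ possibilities has relative fluctuations of order $(r\delta)^{-1/2}$. A mechanism can retain preferentially the units with many marked possibilities, and the adaptive PS cannot correct for this. If the mechanism later makes treatment unlikely on the marked set, the excess weight falls where it is most costly. So when $r$ is small compared with $1/(\delta\eps^2)$, a safe summary must nearly list the $r$ possible values of its successor. Since $S_K$ must reveal $X_J$, going back one step at a time forces $S_1$ to reveal about $r^{K-1}$ numbers. The proof is in Appendix D.

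\section{Discussion}

At a single treatment time, one summary can be low-dimensional, independent of the treatment mechanism and never less efficient than full adjustment. With several treatment times these properties conflict, and Theorem~\ref{thm:main} gives the order of the trade-off. The conflict disappears if the summary may depend on the mechanism, since $\tau=\sigma$ whenever each $S_t$ determines $g_t$. This favors longitudinal procedures that consult the treatment data when choosing the summary, as sequential collaborative estimators do.

Our results concern the influence function that would be obtained if the summary were known. The lower bounds therefore hold even for an analyst who knows $F$. The upper bound is an existence statement, and we have not shown how to learn such a summary from data. We have assumed throughout that the outcome is binary and that summaries retain their past, and our worst-case mechanisms need not be smooth. Finally, the constants are not optimized. The bases of the exponentials in Theorem~\ref{thm:main} differ by a power of $K$, and we do not know the correct base when $K$ grows with $\eps$ and $\delta$ fixed.

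\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adenyo, D., Schnitzer, M. E., Berger, D., Guertin, J. R. and Talbot, D. (2024). Efficient adjustment sets for time-dependent treatment effect estimation in nonparametric causal graphical model. arXiv:2410.01000.
\item Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.
\item Benkeser, D., Cai, W. and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. \emph{Statistical Science} 35, 484--495. arXiv:1901.05056.
\item Chen, X., Hu, L. and Li, F. (2024). A flexible Bayesian g-formula for causal survival analyses with time-dependent confounding. arXiv:2402.02306.
\item Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.
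\item Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.
\item Givan, R., Dean, T. and Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. \emph{Artificial Intelligence} 147, 163--223.
\item Hansen, B. B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95, 481--488.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Hoover, D. N. and Keisler, H. J. (1984). Adapted probability distributions. \emph{Transactions of the American Mathematical Society} 286, 159--201.
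\item Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
\item Pavse, B. S. and Hanna, J. P. (2023). Scaling marginalized importance sampling to high-dimensional state-spaces via state abstraction. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 37.
\item R\'enyi, A. (1959). On the dimension and entropy of probability distributions. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 10, 193--215.
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research} 21(188), 1--86.
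\item Tao, T. (2006). Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics} 1, 8--28.
\item Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. \emph{Proceedings of the 37th Allerton Conference}, 368--377.
\item van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.
\end{list}}

\appendix
\section*{Appendix A. Bias and variance of a summary}

Fix $S$ and $g\in\Gd$. Since $\delta\le g_t\le1$, we have $\delta\le g_t^S\le1$. Put $W_t:=G_t/G_t^S$ and $W_0:=1$, so that $0<W_t\le\delta^{-K}$. The definition of $g_t^S$ gives
\begin{equation}\label{eq:R}
R_t:=\E[W_{t-1}\mid S_t]=\E[W_t\mid S_t].
\end{equation}
Hence $R_1=1$, and $(R_t)$ is a bounded martingale with respect to $(S_t)$. The variable $R_K$ depends on the mechanism only through $g_1,\dots,g_{K-1}$. With the conventions $S_{K+1}:=S_K$ and $R_{K+1}:=R_K$, we have for $t\le K$
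\begin{equation}\label{eq:GS}
G_t^S=\frac{\E[G_t\mid S_t]}{R_t}=\frac{\E[G_t\mid S_{t+1}]}{R_{t+1}} .
\end{equation}

\begin{lemma}\label{lem:bias}
Let $e_t:=Q_t-\E[Q_t\mid S_t]$. Then
\[
\frac{1-\delta}2\max_t\E|e_t|\le\bias(S)\le\delta^{-K}\sum_{t=1}^K\E|e_t| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:R},
\[
\psi^S-\psi=\E[(W_K-W_0)Y]=\sum_t\E[(W_t-W_{t-1})Q_t]=\sum_t\E[(W_t-W_{t-1})e_t].
\]
This gives the upper bound. For the lower bound, take $g_t=\delta+(1-\delta)\ind(e_t>0)$ and $g_s=1$ for $s\ne t$. Then
\[
\psi^S-\psi=\E[g_te_t/g_t^S]=(1-\delta)\E[(e_t)_+/g_t^S]\ge(1-\delta)\E|e_t|/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
Suppose that for each $t$ there is a function $\tilde Q_t\in[0,1]$ of $S_t$ with $|Q_t-\tilde Q_t|\le\zeta$. Then
\[
\tau\le\sigma+\{K\delta^{-1}\E(R_K-1)^2\}^{1/2}+4\delta^{-K}(K\zeta)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $V_t:=\Delta_t^2$ for $t<K$ and $V_K:=Q_K(1-Q_K)$. The formulas for $\sigma^2$ and $\tau^2$ remain true with $V_t$ in place of $\Delta_t^2$. Form $\tilde V_t$ from $\tilde Q$ in the same way. It is a function of $S_{t+1}$ with values in $[0,1]$, and $|V_t-\tilde V_t|\le4\zeta$.

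Let $\tilde\sigma^2$ and $\tilde\tau^2$ be obtained by replacing $V_t$ with $\tilde V_t$. Each differs from the original variance by at most $4K\zeta\delta^{-2K}$. Thus $|\sigma-\tilde\sigma|$ and $|\tau-\tilde\tau|$ are both at most $2\delta^{-K}(K\zeta)^{1/2}$. Write $\bar G_t:=\E[G_t\mid S_{t+1}]\ge\delta$. By \eqref{eq:GS} and Jensen's inequality,
\[
\tilde\tau^2=\var(Q_1)+\sum_t\E[R_{t+1}^2\tilde V_t/\bar G_t],\qquad
\tilde\sigma^2\ge\var(Q_1)+\sum_t\E[\tilde V_t/\bar G_t].
\]
Minkowski's inequality now gives $\tilde\tau\le\tilde\sigma+\{\delta^{-1}\sum_t\E(R_{t+1}-1)^2\}^{1/2}$. By the martingale property, each term of the last sum is at most $\E(R_K-1)^2$.
\end{proof}

\section*{Appendix B. Details for Theorem 1}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose $Q_K$ is a function of $S_K$ and \eqref{eq:ci} holds. By backward induction, $Q_t=\E[Q_{t+1}\mid H_t]=\E[Q_{t+1}\mid S_t]$, so $S$ is unbiased. Condition \eqref{eq:ci} also gives $\E[G_t\mid S_{t+1}]=\E[G_t\mid S_t]$. Hence $R_K=1$ by \eqref{eq:GS}, and Lemma~\ref{lem:var} with $\zeta=0$ gives $\tau\le\sigma$.

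Conversely, let $S$ be unbiased and $0$-safe. By Lemma~\ref{lem:bias}, each $Q_t$ is a function of $S_t$. Fix $t<K$ and put $b:=\delta^{1/3}$. Let $\xi$ be a bounded function of $H_t$ with $\E[\xi\mid S_t]=0$, and let $w\in[1,1/b]$ be a function of $S_{t+1}$. Take
\[
g_t=b(1+\theta\xi),\qquad g_{t+1}=1/w,\qquad g_s=1\ \text{ otherwise}.
\]
For all sufficiently small $|\theta|$ this mechanism belongs to $\Gd$, and $g_t^S=b$ and $g_{t+1}^S=1/w$. Since $\sum_{s>t}\E[\Delta_s^2\mid H_{t+1}]=Q_{t+1}(1-Q_{t+1})$,
\[
\tau^2-\sigma^2=\frac1b\E\Big[\Big(1+\theta\xi-\frac1{1+\theta\xi}\Big)\{\Delta_t^2+wQ_{t+1}(1-Q_{t+1})\}\Big].
\]
This is nonpositive and vanishes at $\theta=0$, so its derivative there is zero:
\[
\E[\xi\{\Delta_t^2+wQ_{t+1}(1-Q_{t+1})\}]=0 .
\]
Compare $w=1$ with $w=1+(1/b-1)\ind_B$, where $B$ is any event determined by $S_{t+1}$. We obtain $\E[\xi\ind_BQ_{t+1}(1-Q_{t+1})]=0$. As $Q_{t+1}(1-Q_{t+1})$ is a positive function of $S_{t+1}$, it follows that $\E[\xi\mid S_{t+1}]=0$. This holds for every such $\xi$, which is \eqref{eq:ci}.

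The summary $(T_1,\dots,T_t)$ satisfies \eqref{eq:ci} because the law of $T_{t+1}$ given $H_t$ is $T_t$. Finally, let $S$ satisfy the conditions of the theorem. Then $T_K$ is a function of $S_K$. If $T_{t+1}$ is a function of $S_{t+1}$, then \eqref{eq:ci} shows that $T_t$ is the law of $T_{t+1}$ given $S_t$, and so is a function of $S_t$.
\end{proof}

\section*{Appendix C. Details for Theorem 2}

\subsection*{A regularity lemma for summaries}

We say that $S$ \emph{refines} $S^0$ if $S^0_t$ is a function of $S_t$ for every $t$. We take $S_0$ and $S_0^0$ to be constant.

\begin{lemma}\label{lem:reg}
Let $S^0$ be a discrete summary with finite entropy, and let $0<\lambda\le1$. There is a discrete summary $S$ that refines $S^0$, satisfies
\[
\Ent(S_K)\le\sum_{t=1}^K(2/\lambda)^{t-1}\Ent(S_t^0\mid S_{t-1}^0),
\]
and has the following property. For every $t<K$ and every function $\xi\in[0,1]$ of $H_t$,
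\begin{equation}\label{eq:reg}
\var\big(\E[\xi\mid S_{t+1}]\,\big|\,S_t\big)\le\lambda\E[\xi\mid S_t]\quad\text{almost surely}.
\end{equation}
\end{lemma}

\begin{proof}
We first record a weak form of an inequality of Hoeffding (1963). Let $\kl(z,p)$ be the Kullback--Leibler divergence between Bernoulli laws, with $0<p<1$. Taylor's formula gives
\[
\kl(z,p)=(z-p)^2\int_0^1\frac{1-u}{y_u(1-y_u)}\,du,\qquad y_u:=p+u(z-p).
\]
The integral is at least $2$, because $y_u(1-y_u)\le1/4$. It is also at least $\int_0^1(1-u)/(p+u)\,du\ge\log(1/p)-1$. Averaging the two bounds,
\begin{equation}\label{eq:kl}
\kl(z,p)\ge\tfrac12(z-p)^2\log(e/p).
\end{equation}

Put $\beta:=2/\lambda$ and define
\[
\Phi(S):=\sum_t\beta^{t-1}\Ent(S_t\mid S_{t-1}),\qquad \Sigma(S):=\sum_t\Ent(S_t).
\]
Let $\mathcal A$ be the class of discrete refinements $S$ of $S^0$ with $\Phi(S)\le\Phi(S^0)$. Every member satisfies the required entropy bound, since $\Ent(S_K)\le\Phi(S)$. In particular, $\Sigma$ is bounded on $\mathcal A$.

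For $n\ge1$, choose $S^n\in\mathcal A$ refining $S^{n-1}$, with $\Sigma(S^n)$ within $1/n$ of the supremum over such refinements. Let $S_t:=(S_t^n)_{n\ge0}$. Apply monotone convergence to minus the log probability of the realized value of $S_t^n$. This shows that $S_t$ is discrete and that $\Ent(S_t)=\lim_n\Ent(S_t^n)$. Since $\Phi$ is a linear combination of these entropies, $S\in\mathcal A$. By construction, no refinement of $S$ in $\mathcal A$ has a larger value of $\Sigma$.

Suppose \eqref{eq:reg} fails for an indicator. Then there are an atom $\{S_t=s\}$ of probability $\mu>0$ and a subevent $B$, determined by $H_t$, such that
\[
\var(Z\mid S_t=s)>\lambda p,\qquad Z:=F(B\mid S_{t+1}),\quad p:=F(B\mid S_t=s).
\]
Necessarily $0<p<1$. Append $\ind_B$ to each of $S_t,\dots,S_K$. This strictly increases $\Sigma$. It changes the conditional entropies in $\Phi$ as follows. Those before time $t$ are unchanged. The one at time $t$ increases by
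\[
\Ent(\ind_B\mid S_t)\le\mu p\log(e/p).
\]
The one at time $t+1$ decreases by the conditional mutual information of $\ind_B$ and $S_{t+1}$ given $S_t$. By \eqref{eq:kl}, this information is
\[
\mu\E[\kl(Z,p)\mid S_t=s]\ge\tfrac12\lambda\mu p\log(e/p).
\]
The later ones do not increase. As $\beta\lambda/2=1$, the value of $\Phi$ does not increase. The new summary is thus in $\mathcal A$, which is a contradiction.

For general $\xi$, write $\xi=\int_0^1\ind(\xi>u)\,du$. The left side of \eqref{eq:reg} is convex in $\xi$ and the right side is linear, so the result follows by Jensen's inequality.
\end{proof}

\subsection*{Proof of Theorem 2}

\begin{proof}[Proof of (i)]
Let $m:=\lceil K\delta^{-K}/\eta\rceil$ and $S_t^0:=(\lfloor mQ_1\rfloor,\dots,\lfloor mQ_t\rfloor)$. Apply Lemma~\ref{lem:reg} with
\[
\lambda:=v\delta\eps^2/(16K^2).
\]
The resulting summary has $\Ent(S_K)\le2(2/\lambda)^{K-1}\log(m+1)$. Each $Q_t$ varies by at most $1/m$ on a stratum of $S_t$, so Lemma~\ref{lem:bias} gives $\bias(S)\le\eta$.

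Fix $g\in\Gd$ and put $x:=\E(R_K-1)^2$. For $t<K$, equation \eqref{eq:GS} and inequality \eqref{eq:reg} with $\xi=G_t$ give
\begin{align*}
\E(R_{t+1}-R_t)^2&=\E\Big[R_t^2\,\frac{\var(\E[G_t\mid S_{t+1}]\mid S_t)}{\E[G_t\mid S_t]^2}\Big]\\
&\le\lambda\E\Big[\frac{R_t^2}{\E[G_t\mid S_t]}\Big]\le2\lambda\{\E[1/G_K]+x/\delta\}.
\end{align*}
The last step uses $R_t^2\le2+2(R_t-1)^2$, Jensen's inequality and $G_t\ge G_K\ge\delta$. The left sides sum to $x$. Since $2K\lambda/\delta\le1/2$, we conclude that $x\le4K\lambda\E[1/G_K]$.

The last term in the formula for $\sigma^2$ shows that $\sigma^2\ge v\E[1/G_K]\ge v$. Therefore
\[
Kx/\delta\le4K^2\lambda\sigma^2/(v\delta)=\eps^2\sigma^2/4 .
\]
Lemma~\ref{lem:var} with $\zeta=1/m$ gives $\tau\le(1+\eps/2)\sigma+4\delta^{-K}(K/m)^{1/2}$. For small $\eta$, the last term is at most $\eps v^{1/2}/2\le\eps\sigma/2$, simultaneously for all $g$. So $S$ is $\eps$-safe. Finally, $\log(m+1)/\log(1/\eta)\to1$.
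\end{proof}

\begin{proof}[Proof of (ii)]
We use Theorem~\ref{thm:example}, which is proved in Appendix D. Take $c=10^{-9}$ and let $r$ be the integer part appearing in the statement. There is nothing to prove if $r=0$. Otherwise take $F=F_{r,a}$ with $a=\eps^{1/2}/4$.

By Theorem~\ref{thm:example}(i) and $\Ent(S_K)\ge\Ent(S_1)$, it is enough to show that $\Lambda>(1+\eps)^2$. We have $(1-4a^2)/(1+4a^2)\ge1/(1+\eps)$ and $(1+\eps)^3\le1+7\eps\le8$. It is therefore enough that
\[
\gamma>3500\eps\qquad\text{or}\qquad72kr\delta<1 .
\]
If $r\le c/\eps$, then $\gamma\ge1/(2r)>3500\eps$. Otherwise $r\le c/(K^3\delta\eps^2)$. In that case, either $72kr\delta<1$, or
\[
\gamma^{-2}\le k^2+3kr\delta\le75K^3r\delta\le75c/\eps^2<(3500\eps)^{-2}.\qedhere
\]
\end{proof}

\section*{Appendix D. Details for Theorem 3}

Throughout this appendix, $F=F_{r,a}$ and $\delta\le1/4$. The property of $F$ that drives the argument is that, given $H_t$, every event determined by $H_{t+1}$ has probability equal to a multiple of $1/r$.

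Fix a summary $S$ and an integer $M\ge1$. Call step $t\in\{1,\dots,k\}$ \emph{rare} if the conditional law of $S_{t+1}$ given $S_t$ assigns mass less than $1/M$ to the realized value. Let $\Omega_t$ be the event that $t$ is the first rare step; it is determined by $S_{t+1}$. Let $\Omega_0$ be the event that no step is rare.

\subsection*{Construction of unfavorable mechanisms}

\begin{lemma}\label{lem:attack}
There is an $M$, depending only on $(r,K,\delta)$, with the following property. For every summary with $F(\Omega_0)<1/2$, some $g\in\Gd$ has $\tau^2\ge\Lambda\sigma^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the last treatment time.} Suppose $g_1,\dots,g_k$ have been chosen with $G_k\ge b$ for a constant $b$. Let $w$ be a function of $S_K$ with $1/b\le w\le1/\delta$. Set $g_K:=1/(wG_k)\le1$. Then $G_K=1/w$, so $g\in\Gd$, and \eqref{eq:GS} gives $G_K^S=1/(wR_K)$. Keeping only the last term of $\tau^2$,
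\[
\tau^2\ge(\tfrac14-a^2)\E[wR_K^2].
\]
Since $\var(Q_1)+\sum_{t<K}\E[\Delta_t^2]=\var(Q_K)\le a^2$, we also have
\[
\sigma^2\le a^2/b+\E[w]/4\le(\tfrac14+a^2)\E[w].
\]
It remains to make $\E[wR_K^2]/\E[w]$ as large as each of the two terms of the maximum in $\Lambda$. We do this in Steps 3 and 4.

\medskip\emph{Step 2: random marks.} For each $t\ge1$, partition $\Omega_t$ into a finite family $\mathcal C_t$ of events determined by $S_{t+1}$, such that
\begin{equation}\label{eq:cells}
\E\sum_{C\in\mathcal C_t}F(C\mid S_t)^2\le2/M .
\end{equation}
To see that this is possible, draw two copies of $S_{t+1}$ independently given $S_t$. The left side is the probability that they fall in the same cell. Along nested partitions that separate points, it decreases to the probability that the copies coincide and lie in $\Omega_t$. That limit is at most $1/M$.

Put $\mathcal C_0:=\{\Omega_0\}$. Give every cell $C$ an independent Bernoulli$(\alpha)$ mark $u_C$, and write $\Em$ for expectation over the marks. Let $B_t$ be the union of the cells in $\mathcal C_t$ with $u_C=1$, and let
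\[
U_t:=\ind_{B_t}-\alpha\ind_{\Omega_t}=\sum_{C\in\mathcal C_t}(u_C-\alpha)\ind_C .
\]
Suppose $t\ge1$ and $\xi\in[0,1]$ does not depend on the marks of $\mathcal C_t$. Computing the second moment over those marks and using \eqref{eq:cells},
\begin{equation}\label{eq:small}
\Em\E\big|\E[\xi U_t\mid S_t]\big|\le(2/M)^{1/2}.
\end{equation}

\medskip\emph{Step 3: mild selection at every time.} Take $\alpha=\delta$. For $1\le t\le k$, define
\begin{gather*}
\pi_t:=F(\Omega_t\mid H_t),\qquad Z_t:=\E[U_t\mid H_t],\\
\theta_t:=\max(\pi_t,1/k)\,\ind\Big(\sum_{s<t}\pi_s\le4\Big),\qquad g_t:=1-\frac{\theta_t}{12}\ind(Z_t<0).
\end{gather*}
Neither $\pi_t$ nor $\theta_t$ depends on the marks. We have $\sum_t\theta_t\le5+1$, so $G_k\ge1/2$. Also $2^{-k}\le G_t^S\le1$.

Write $Z_t^-:=\max(-Z_t,0)$, so that $g_tZ_t=Z_t+\theta_tZ_t^-/12$. Because $U_t$ is a function of $S_{t+1}$, equation \eqref{eq:R} gives
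\[
\E[R_KU_t]=\E[W_tU_t]=\E[W_tZ_t]=\E\Big[\frac{G_{t-1}U_t}{G_t^S}\Big]+\frac1{12}\E\Big[\frac{G_{t-1}\theta_tZ_t^-}{G_t^S}\Big].
\]
Here $G_t^S$ is a function of $S_t$, and $G_{t-1}$ depends only on the marks of earlier steps. So \eqref{eq:small} yields
\begin{equation}\label{eq:gain}
\Em\E[R_KU_t]\ge\frac1{24}\E[\theta_t\,\Em Z_t^-]-2^k(2/M)^{1/2}.
\end{equation}

We next bound $\Em Z_t^-$. Given $H_t$, we have $rZ_t=\sum_Cn_C(u_C-\delta)$, with nonnegative integers $n_C$ whose sum is $j:=r\pi_t$. By convexity, replacing $n_C(u_C-\delta)$ with a sum of $n_C$ independent copies of $u_C-\delta$ does not increase the mean absolute value. Hence $\Em|rZ_t|$ is at least the mean absolute deviation of a Binomial$(j,\delta)$ variable. That variable has variance $\nu=j\delta(1-\delta)$ and fourth central moment at most $\nu+3\nu^2$. By H\"older's inequality, its mean absolute deviation is at least $\nu(1+3\nu)^{-1/2}$. Since $\Em Z_t=0$ and $\delta\le1/4$,
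\[
\Em Z_t^-=\tfrac12\Em|Z_t|\ge\frac{3\delta\pi_t}{8(1+3r\delta\pi_t)^{1/2}} .
\]
If $\theta_t\pi_t>0$, then $\theta_t\ge\pi_t\ge1/r$ and $\theta_t\ge1/k$, so $\theta_t\ge1/\ell$. In that case
\[
\frac{\theta_t}{(1+3r\delta\pi_t)^{1/2}}\ge\frac{\theta_t}{(1+3r\delta\theta_t)^{1/2}}\ge\gamma .
\]
Moreover, $\E\sum_t\pi_t=1-F(\Omega_0)>1/2$. As the $\Omega_t$ are disjoint, Markov's inequality gives
\[
\sum_t\E[\pi_t\ind(\theta_t>0)]\ge1-F(\Omega_0)-F\Big(\sum_t\pi_t>4\Big)\ge\frac34\{1-F(\Omega_0)\}\ge\frac38 .
\]
Insert these bounds in \eqref{eq:gain}. For $M$ large enough,
\[
\sum_{t=1}^k\Em\E[R_KU_t]\ge\frac{3\delta\gamma}{512}-k2^k(2/M)^{1/2}\ge\frac{\delta\gamma}{200}.
\]
Also $\Em\E[R_KU_0]=0$, because $R_K$ does not depend on the mark of $\Omega_0$.

Now let $B:=B_0\cup\dots\cup B_k$ and $w:=2+\ind_B/(2\delta)$. Then $2\le w\le1/\delta$, so Step 1 applies with $b=1/2$. We have $\ind_B-\delta=\sum_{t=0}^kU_t$, $\Em F(B)=\delta$ and $\Em\E[w]=5/2$. Using $R_K^2-1\ge2(R_K-1)$ and $\E[R_K]=1$,
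\[
\Em\E[w(R_K^2-1)]\ge\frac1\delta\Em\E[\ind_B(R_K-1)]=\frac1\delta\sum_{t=0}^k\Em\E[R_KU_t]\ge\frac\gamma{200}=\frac\gamma{500}\Em\E[w].
\]
Hence some realization of the marks has $\E[wR_K^2]\ge(1+\gamma/500)\E[w]$.

\medskip\emph{Step 4: strong selection at one time.} Choose $t\ge1$ with $F(\Omega_t)\ge1/(2k)$, and now take $\alpha=\delta/r$. Put $y:=F(B_t\mid S_t)$ and $y_0:=\alpha F(\Omega_t\mid S_t)$. By \eqref{eq:small} with $\xi=1$, we may fix marks for which $\E|y-y_0|\le(2/M)^{1/2}$.

Let $g_t=1$ if $F(B_t\mid H_t)>0$, and let $g_t=\delta$ otherwise. Put $g_s=1$ for the other $s\le k$. Apply Step 1 with $b=\delta$ and the constant $w=1/\delta$.

Since $F(B_t\mid H_t)$ is a multiple of $1/r$, we have $g_t\le\delta+rF(B_t\mid H_t)$, and so $g_t^S\le\delta+ry$. On $B_t$ we have $g_t=1$ almost surely. Therefore
\[
\E[R_K\ind_{B_t}]=\E[W_t\ind_{B_t}]\ge\E\Big[\frac y{\delta+ry}\Big]\ge\frac{F(\Omega_t)}{2r}-\frac{(2/M)^{1/2}}\delta .
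\]
The last step uses $ry_0\le\delta$ and the fact that $y\mapsto y/(\delta+ry)$ is Lipschitz on $[0,\infty)$ with constant $1/\delta$. Also $F(B_t)\le\delta F(\Omega_t)/r+(2/M)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\E[R_K^2]\ge\frac{\E[R_K\ind_{B_t}]^2}{F(B_t)}\ge\frac{F(\Omega_t)}{4r\delta}-o(1)\ge\frac1{8kr\delta}-o(1)
\]
as $M\to\infty$, uniformly in $S$. For large $M$ this is at least $1/(9kr\delta)$.
\end{proof}

\subsection*{Proof of Theorem 3}

\begin{proof}
Take $M$ from Lemma~\ref{lem:attack}. The hypothesis on $S$ implies $F(\Omega_0)\ge1/2$. The sequence $(S_t)$ is a Markov chain, since each term determines its predecessors. So on $\Omega_0$ the realized value of $S_K$ has conditional probability at least $M^{-k}$ given $S_1$. For each value of $S_1$, at most $M^k$ values of $S_K$ have this property. Let $\Gamma(S_1)$ be their image under the map $s\mapsto\E[X_J\mid S_K=s]$. Then
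\begin{equation}\label{eq:list}
|\Gamma(S_1)|\le M^k,\qquad F\{\E[X_J\mid S_K]\in\Gamma(S_1)\}\ge1/2 .
\end{equation}

(i) By Lemma~\ref{lem:bias}, $\E|X_J-\E[X_J\mid S_K]|\le3\eta/a$. Put $\omega:=\eta\log(1/\eta)$, and let $\chi$ be the number of coordinates of $L_1$ within distance $\omega$ of $\Gamma(S_1)$. The index $J$ is uniform and independent of $L_1$. So \eqref{eq:list} and Markov's inequality give
\[
\E[\chi]\ge N\Big\{\frac12-\frac3{a\log(1/\eta)}\Big\}.
\]
Put $q:=M^k\omega$, which is less than one for small $\eta$. Under the product of the marginal laws of $L_1$ and $S_1$, and given $S_1$, each coordinate is counted independently with probability at most $q$. The mean of $q^{-\chi}$ under that product law is therefore at most $2^N$. The variational inequality for Kullback--Leibler divergence then bounds the mutual information from below:
\[
\Ent(S_1)\ge I(S_1;L_1)\ge\E[\chi]\log(1/q)-N\log2\ge\{N/2-o(1)\}\log(1/\eta).
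\]

(ii) Now $X_J=\E[X_J\mid S_K]$ almost surely. By \eqref{eq:list}, the expected number of coordinates of $L_1$ that lie in $\Gamma(S_1)$ is at least $N/2$. Hence there are an index set $I$ with $|I|\ge N/2$ and a set $\Xi\subset[-1,1]^N$ of positive measure on which $x_j\in\Gamma(S_1(x))$ for all $j\in I$. In particular, $x_I$ takes finitely many values on the intersection of $\Xi$ with any level set of $S_1$.

We may assume $d<N$. By the constant rank theorem and Fubini's theorem, some level set contains a $C^1$ manifold of dimension at least $N-d$ that meets $\Xi$ in positive surface measure. On a subset of positive surface measure, $x_I$ is therefore constant. At a density point of that subset, the derivative of $x_I$ along the manifold vanishes. The tangent space there is thus contained in $\{x:x_I=0\}$. It follows that $N-d\le N-|I|$, and so $d\ge N/2$.
\end{proof}

\end{document}
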